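# Competitive Diffusion with Strong Network Effects: How Much Seeding Overturns a Quality Gap?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quality-or-seeding model of Fazeli, Ajorlou and Jadbabaie when network effects are strong enough to lock the market in. Agents are indifferent between two products before seeding, and they update by simultaneous myopic best responses. On a large complete graph, an inferior product needs about $\theta$ units of seeding per agent to overturn a normalized quality gap $\theta$. We determine how far an undirected network can lower this amount. With agents weighted by degree, the answer for small $\theta$ is $\theta^2(\log(1/\theta))^{1/4}$, up to constants that depend only on the payoff parameters. The bound holds on every undirected network and is attained on a weighted regular one.

We then consider sufficiently patient firms with equal budgets, each able to buy a small amount $\kappa$ of seeding per agent. On undirected networks with bounded degree ratio, every mixed equilibrium devotes a fraction $O(\kappa/(\log(1/\kappa))^{1/4})$ of the budget to seeding. On some of these networks this order is reached with constant probability. Both upper bounds fail on directed networks, even balanced ones.

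## I. Introduction

Markets with strong network effects tend to settle on one product, and early events can decide which one [2], [3]. A firm in such a market may hope to win with a worse product by giving it to the right people first. How much seeding does this take, and when is it a better use of money than quality?

Fazeli, Ajorlou and Jadbabaie [1] proposed a model of this tradeoff. Two firms divide their budgets between quality and initial seeding, and consumers then respond myopically to their neighbors. The game is solved in [1] under an assumption that makes the dynamics a linear contraction. The effect of seeding then decays geometrically, and long-run shares depend on the qualities alone. Thus the assumption rules out lock-in.

In this paper we keep the model and take the network effect to be strong. Consumption now saturates, the dynamics are nonlinear, and seeding can have a permanent effect. We measure the quality gap by the amount $\theta$ of uniform seeding that exactly offsets it, and we put
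$$\Lambda(\theta)=\theta^2\big(\log(1/\theta)\big)^{1/4}.$$
Our results are as follows. All constants may depend on the payoff parameters.

* On every undirected network, and for $0<\theta\le1/2$, seeding of size $\varepsilon$ buys the inferior product a lasting share of at most $C\varepsilon/\Lambda(\theta)$. Sizes and shares here are degree-weighted averages (Theorem 1).
* For every small $\theta$ there is a weighted regular undirected network on which seeding of size $C\Lambda(\theta)$ wins the entire market. This remains true against any counter-seeding of size at most $c\Lambda(\theta)$ (Theorem 2).
* Suppose the firms are sufficiently patient and have equal budgets, each worth a small amount $\kappa$ of seeding per agent. Over undirected networks with bounded degree ratio, the largest equilibrium share of seeding in the budget has order $\kappa/(\log(1/\kappa))^{1/4}$ (Theorem 3).
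* On balanced directed networks, an arbitrarily small seeding can overturn any gap $\theta<1/2$. Patient firms may then spend a constant share of the budget on seeding, however small $\kappa$ is (Proposition 2).

The form of $\Lambda$ has a simple interpretation. Indifferent agents start at distance $\theta$ from the tipping point, so one unit of seeding can tip about $1/\theta$ of them. The boundary of the tipped set can then advance through a population about $1/\theta$ times its own size. This explains $\theta^2$. Tipping takes $T\asymp\log(1/\theta)$ steps, during which the seeding spreads like a random walk. On an undirected network, the arrival time of this walk cannot be controlled to better than $\sqrt T$ steps. In $\sqrt T$ steps the walk spreads over a distance $T^{1/4}$, and only a fraction $T^{-1/4}$ of the seeding ends up at the boundary.

The closest earlier work is [1]. Mei and Bullo [4] study quality and seeding in a mean-field model of imitation, and Siami, Ajorlou and Jadbabaie [5] study sparse seeding under linear dynamics. Competitive seeding with nonlinear contagion is considered in [6] and, on block-structured random networks, in [7]. For binary choices, Morris [8] showed that a risk-dominated action cannot spread from a finite set to an infinite network of bounded degree. Berger [9] and Zehmakan [10] bound the number of seeds needed for a takeover under binary threshold rules. Kreindler and Young [11] give topology-free bounds on the speed at which a superior product spreads under noise. Equilibria of network games with truncated linear best responses are analyzed in [12]. To our knowledge, no earlier work determines the worst-case rate of exchange between quality and seeding in the saturated regime of [1].

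Several of our tools have precedents. The energy in Lemma 1 is that of Goles and Olivos [13], in the continuous form of Marcus and Westervelt [14]. Separating the formation of a boundary from its motion is standard for bistable reaction-diffusion equations [15]. Fronts that move freely in specially tuned piecewise linear lattice systems appear in [16]. The main new tool is Lemma 2, a quantitative relative of the zero-two law [17]. For lazy chains such an estimate follows from a well-known binomial argument, used for example in [18]. Our agents put no weight on themselves, so we use reversibility instead, together with a time averaging of martingales in the spirit of Bismut's formula [19].

## II. The Spread Dynamics

We first recall the model of [1]. There are $n$ agents and a row stochastic influence matrix $G=(g_{ij})$ with zero diagonal. Products $a$ and $b$ have qualities $q_a,q_b>0$. Agent $i$ consumes $w_i\in[0,1]$ of product $b$ and $1-w_i$ of product $a$, and receives
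$$q_a\Big[\alpha(1-w_i)-\beta(1-w_i)^2+(1-w_i)\sum_jg_{ij}(1-w_j)\Big]+q_b\Big[\alpha w_i-\beta w_i^2+w_i\sum_jg_{ij}w_j\Big],$$
where $0<\beta\le\alpha$. The firms choose seedings $S_a,S_b\in[0,1/2]^n$, and
$$w(0)=\tfrac12+S_b-S_a .$$
A scalar added to a vector is added to every entry. In each period, all agents play best responses to the consumption of the previous period.

The analysis in [1] assumes $1+\alpha\le2\beta$, which forces $\beta\ge1$. In fact the update is a contraction whenever $\beta>1/2$. We study the opposite case.

**Assumption 1.** $0<\beta<1/2$.

Define
$$\gamma=\frac1{2\beta}>1,\qquad A=\frac{1+2\alpha-2\beta}{2(1-2\beta)}>\frac12,\qquad \theta=A\,\frac{q_a-q_b}{q_a+q_b}.$$
We call $\theta$ the *quality gap*. Let $[z]=\min(1,\max(0,z))$, applied entrywise. Maximizing the payoff over $w_i\in[0,1]$ gives $w(t+1)=F(w(t))$, where
$$F(w)=[\gamma Gw-k],\qquad k=(\gamma-1)(\tfrac12+\theta).\tag{1}$$
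The map $F$ is nondecreasing in $w$ and nonincreasing in $\theta$. For every vector $s\ge0$,
$$F(w+s)\le F(w)+\gamma Gs.\tag{2}$$

**Remark 1.** Let $0<\theta<1/2$ and $S_a=0$. The constant vector $\frac12+\theta$ is an unstable fixed point of (1). Hence uniform seeding above $\theta$ wins the whole market for $b$ on any network. On the complete graph nothing much cheaper works. If the average seeding is below $(1-1/n)\theta$, then all entries of $w(1)$ are below $\frac12+\theta$, and $b$ disappears.

**Definition 1.** The network is *undirected* if $g_{ij}=\omega_{ij}/d_i$, where $\omega_{ij}=\omega_{ji}\ge0$ and $d_i=\sum_j\omega_{ij}>0$. Its *degree ratio* is $\max_id_i/\min_id_i$. It is *regular* if this ratio is one, in which case $G$ is symmetric. A possibly directed network is *balanced* if $G$ is doubly stochastic.

For an undirected network we put
$$\pi_i=\frac{d_i}{\sum_jd_j},\qquad\langle u\rangle=\sum_i\pi_iu_i,\qquad\langle u,v\rangle=\sum_i\pi_iu_iv_i .$$
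Then $\pi_ig_{ij}=\pi_jg_{ji}$, so $G$ is self-adjoint and $\langle Gu\rangle=\langle u\rangle$. On a regular network, $\langle u\rangle$ is the ordinary average.

Assumption 1 is in force from now on. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$ and $\beta$ and may change from line to line.

## III. Seeding Versus Quality

In this section the qualities are fixed. We first bound the lasting effect of seeding on all undirected networks, and then construct a network that attains the bound.

### A. A Bound for Every Undirected Network

We need two lemmas. The first bounds the future share of the inferior product by an energy. For $u,v\in[0,1]^n$ let
$$E(u,v)=\frac\gamma2\sum_{i,j}\pi_ig_{ij}(u_i-v_j)^2+\frac{\gamma-1}2\big(\langle u,1-u\rangle+\langle v,1-v\rangle\big)+(\gamma-1)\theta\langle u+v\rangle .\tag{3}$$

**Lemma 1.** *On an undirected network with $\theta>0$, for all $u,v\in[0,1]^n$ and $t\ge0$,*
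$$(\gamma-1)\theta\,\langle F^t(u)\rangle\le E(u,v).$$

*Proof.* Expanding (3) gives
$$E(u,v)=\tfrac12\langle u,u\rangle+\tfrac12\langle v,v\rangle-\gamma\langle Gu,v\rangle+k\langle u+v\rangle .$$
So $E$ is symmetric, and $F(u)$ minimizes $E(u,\cdot)$ over $[0,1]^n$. It follows that $E(F(u),F^2(u))\le E(u,F(u))\le E(u,v)$. By induction, $E(F^t(u),F^{t+1}(u))\le E(u,v)$. All terms in (3) are nonnegative, so the claim follows. ∎

The second lemma says that a random walk on an undirected network cannot keep accurate time unless it becomes extremely diluted.

**Lemma 2.** *On an undirected network, let $s,\varphi\in[0,1]^n$, let $T\ge1$ be an integer, and let $H\ge1$. Then*
$$\big|\langle\varphi,\,G^Ts-G^{T+2}s\rangle\big|\le\sqrt{\frac{2H}T}\,\langle s\rangle+2\Big(\frac4H\Big)^{T/2}\langle\varphi\rangle .$$

*Proof.* We may assume $\varepsilon=\langle s\rangle>0$. Put $f_t=G^ts$ and $\varphi_t=G^t\varphi$. Let $X_t$ be the Markov chain with transition matrix $G$ and initial law $\pi_is_i/\varepsilon$. By reversibility, $\mathbb P(X_t=i)=\pi_if_t(i)/\varepsilon$. The processes
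$$M_t=\varphi_{T-t}(X_t)\quad(t\le T),\qquad M'_t=\varphi_{T+2-t}(X_t)\quad(t\le T+2)$$
are martingales with values in $[0,1]$. Their difference $Z_t=M_t-M'_t$ satisfies $\varepsilon\,\mathbb EZ_0=\langle\varphi,f_T-f_{T+2}\rangle$.

Call step $t\in\{1,\dots,T\}$ *good* if $f_{t-1}(X_{t-1})\le Hf_t(X_t)$, and *bad* otherwise. We show that $Z$ is small at good steps, and that good steps are frequent.

On the event $\{X_{t-1}=i,\ X_t=j\}$ we have
$$Z_t=(M_t-M_{t-1})+\big(\varphi_{T+1-t}(i)-\varphi_{T+2-t}(j)\big).$$
The last bracket is the value of $M'_{t+1}-M'_t$ on the event $\{X_t=j,\ X_{t+1}=i\}$. If the step from $i$ to $j$ is good, then
$$\mathbb P(X_{t-1}=i,X_t=j)=\frac{\pi_ig_{ij}f_{t-1}(i)}\varepsilon\le H\,\frac{\pi_jg_{ji}f_t(j)}\varepsilon=H\,\mathbb P(X_t=j,X_{t+1}=i).$$
Therefore
$$\mathbb E\big(Z_t^2\mathbf 1_{\{t\text{ good}\}}\big)\le2\,\mathbb E(M_t-M_{t-1})^2+2H\,\mathbb E(M'_{t+1}-M'_t)^2 .$$
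The expected squared increments of a martingale in $[0,1]$ sum to at most $1/4$. Hence
$$\mathbb E\sum_{t\text{ good}}Z_t^2\le\frac{1+H}2\le H.\tag{4}$$

Let $m=\lceil T/2\rceil$. For $1\le l\le m$, let $\tau_l$ be the $l$-th good step, or $T$ if there is no such step. These are bounded stopping times, so $\mathbb EZ_{\tau_l}=\mathbb EZ_0$. Let $\mathcal B$ be the event that there are fewer than $m$ good steps. Averaging over $l$, and using Cauchy–Schwarz and (4), we get
$$|\mathbb EZ_0|\le\sqrt{H/m}+\mathbb E\big(|Z_T|\mathbf 1_{\mathcal B}\big).\tag{5}$$

It remains to bound the last term. By reversibility and $s\le1$,
$$\varepsilon\,\mathbb P(X_0=i_0,\dots,X_T=i_T)\le\pi_{i_T}\prod_{t=1}^Tg_{i_ti_{t-1}} .$$
The right side is the law of a chain that starts from $i_T\sim\pi$ and draws $i_{T-1},\dots,i_0$ in turn. Since $f_t(j)=\sum_ig_{ji}f_{t-1}(i)$, Markov's inequality shows that each step of this chain is bad with conditional probability at most $1/H$. On $\mathcal B$ at least $T/2$ steps are bad. A union bound over the set of bad steps shows that, given $i_T$, this has probability at most $2^TH^{-T/2}$. Finally, $|Z_T|\le\varphi(i_T)+\varphi_2(i_T)$. Thus
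$$\varepsilon\,\mathbb E\big(|Z_T|\mathbf 1_{\mathcal B}\big)\le2(4/H)^{T/2}\langle\varphi\rangle .$$
Together with (5), this proves the lemma. ∎

**Theorem 1.** *Let the network be undirected, let $0<\theta\le1/2$, and suppose that the quality gap is at least $\theta$. Put $T=1+\lceil\log(1/\theta)/\log\gamma\rceil$. Then for all seedings $S_a,S_b$ and all $t\ge T$,*
$$\langle w(t)\rangle\le C\,\frac{\langle S_b\rangle}{\theta^2(\log(1/\theta))^{1/4}} .$$

*Proof.* By monotonicity we may assume that $S_a=0$ and that the gap equals $\theta$. Put $\varepsilon=\langle S_b\rangle$ and $f_t=G^tS_b$.

Without seeding, every agent would consume $w^0_t=\max(0,\frac12+\theta-\theta\gamma^t)$ at time $t$. By (2), $w(t)\le w^0_t+\gamma^tf_t$. Since $w^0_{T-1}=0$, one more step gives $w(T)\le[\gamma^Tf_T-k]$. Put $\lambda=k\gamma^{-T}/2$. Then $\lambda\ge c\theta$, and
$$w_i(T)=0\quad\text{whenever}\quad f_T(i)\le2\lambda.\tag{6}$$

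We now find a level set of $f_T$ with small energy. Draw $\ell$ uniformly from the interval $(\lambda,2\lambda)$. Let $u$ and $v$ be the indicator vectors of $\{f_T>\ell\}$ and $\{f_{T+1}>\ell\}$. Define
$$\psi(z)=\big[(z-\lambda)/\lambda\big],\qquad\Delta_{ij}=\psi(f_T(i))-\psi(f_{T+1}(j)).$$
The mean of $(u_i-v_j)^2$ over $\ell$ is $|\Delta_{ij}|$. Since $\psi$ is nondecreasing and $\lambda^{-1}$-Lipschitz,
$$\begin{aligned}\lambda\sum_{i,j}\pi_ig_{ij}\Delta_{ij}^2&\le\sum_{i,j}\pi_ig_{ij}\Delta_{ij}\big(f_T(i)-f_{T+1}(j)\big)\\&=\langle\psi(f_T),f_T-Gf_{T+1}\rangle+\langle\psi(f_{T+1}),f_{T+1}-Gf_T\rangle\\&=\langle\psi(f_T),f_T-f_{T+2}\rangle .\end{aligned}$$
Apply Lemma 2 with $s=S_b$, $\varphi=\psi(f_T)$ and $H=16\gamma^2$. We have $\langle\varphi\rangle\le\varepsilon/\lambda=2\varepsilon\gamma^T/k$. So the last expression is at most
$$\Big(\frac{\sqrt{32}\,\gamma}{\sqrt T}+\frac{4\cdot2^{-T}}k\Big)\varepsilon\le\frac{C\varepsilon}{\sqrt T}.$$

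If $\Delta_{ij}\ne0$, then $f_T(i)>\lambda$ or $f_{T+1}(j)>\lambda$. The weights $\pi_ig_{ij}$ of these pairs sum to at most $2\varepsilon/\lambda$. By Cauchy–Schwarz,
$$\sum_{i,j}\pi_ig_{ij}|\Delta_{ij}|\le\Big(\frac{2\varepsilon}\lambda\cdot\frac{C\varepsilon}{\lambda\sqrt T}\Big)^{1/2}\le\frac{C\varepsilon}{\theta T^{1/4}} .$$
Fix a value of $\ell$ for which $\sum_{i,j}\pi_ig_{ij}(u_i-v_j)^2$ is at most its mean. The middle term of (3) vanishes for indicator vectors, and $\langle u+v\rangle\le2\varepsilon/\lambda$. Since $\theta T^{1/4}\le C$, we obtain
$$E(u,v)\le\frac{C\varepsilon}{\theta T^{1/4}}+C\varepsilon\le\frac{C\varepsilon}{\theta T^{1/4}} .$$
By (6), $w(T)\le u$, and so $w(t)\le F^{t-T}(u)$ for $t\ge T$. Lemma 1 and $T\ge c\log(1/\theta)$ finish the proof. ∎

### B. A Network That Attains the Bound

We construct a chain of layers whose sizes first grow geometrically and then shrink slowly. Throughout this subsection $\theta>0$ is small enough in terms of $\beta$.

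Put $p=1-1/\gamma$ and $N=\lceil1/\theta\rceil$. Fix a rational number $D$, depending only on $\beta$, with $1<D<\gamma$ and $pD\le1$. Choose a rational $r$ with
$$\frac12+2\theta\le\frac1{1+r}\le\frac12+3\theta .$$
For small $\theta$ we have $1/D\le1-12\theta\le r<1$. For integers $x$ define
$$e_x=\begin{cases}D^x,&x\le0,\\ r^x,&x\ge0,\end{cases}\qquad\qquad\mu_x=e_{x-1}+e_x .$$
Let $B$ be the transition matrix on $\{-N,\dots,N\}$ that moves from $x$ to $x+1$ with probability $e_x/\mu_x$, and to $x-1$ otherwise. A move out of the range is replaced by staying in place. Put
$$P=(1-p)I+pB .$$
Both $B$ and $P$ are reversible with respect to $\mu$. We write $\|f\|=\sum_{|x|\le N}\mu_x|f(x)|$ and $\Omega=\sum_{|x|\le N}\mu_x$. Since $r^N\ge c$, we have $c\le e_x\le1$ for $0\le x\le N$. Hence $c/\theta\le\Omega\le C/\theta$.

The *inner neighbor* of $x$ is $x+1$ if $x\le0$, and $x-1$ if $x\ge1$. In particular, $0$ and $1$ are inner neighbors of each other. For the inner neighbor $y$ of $x$,
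$$\frac12+2\theta\le B(x,y)\le\frac D{1+D}.\tag{7}$$

We turn $P$ into a network as follows. Choose positive integers $n_x$ proportional to $\mu_x$. Layer $x$ consists of a left half and a right half, each with $n_x$ agents. An agent of layer $x$ gives weight $P(x,y)/n_y$ to each agent in the opposite half of layer $y$. The resulting matrix $G$ is stochastic and symmetric, and has zero diagonal. On vectors that are constant on layers, $G$ acts as $P$. If a vector $s\ge0$ has layer averages $\bar s$, then
$$\|\bar s\|=\Omega\langle s\rangle,\qquad G^ts\le2P^t\bar s\quad(t\ge1),\tag{8}$$
because an average over a half is at most twice the average over the layer.

The next lemma shows that a unit of seeding can reach layers $0$ and $1$ at time $T$ with density of order $T^{-1/4}$, and no more.

**Lemma 3.** *(a) For $f\ge0$, $1\le t\le N$ and all $x$,*
$$P^tf(x)\le C\|f\|\big(t^{-1/4}+D^{\max(-x,0)}\,t^{-1/2}\big).$$
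*(b) There are constants $T_0$ and $c_1>0$ with the following property. For each integer $T$ with $T_0\le T\le N/2$, there is $f$ with $0\le f\le D^T$, $\|f\|=1$ and*
$$P^Tf(0)\ge P^Tf(1)\ge c_1T^{-1/4}.$$

*Proof.* (a) Let $g=P^tf$. The matrix $P^t$ is the average of the powers $B^j$ under the binomial law with parameters $t$ and $p$. This law is unimodal with largest atom at most $C/\sqrt t$. So it is within $C/\sqrt t$ in total variation of the binomial law with parameters $t+1$ and $p$. As $B$ does not increase $\|\cdot\|$, we get $\|g-Pg\|\le C\|f\|/\sqrt t$. Telescoping gives, for $x<N$,
$$p\,e_x\,|g(x)-g(x+1)|=\Big|\sum_{y\le x}\mu_y(g-Pg)(y)\Big|\le\frac{C\|f\|}{\sqrt t}.\tag{9}$$

For $x\ge0$, take $\lceil t^{1/4}\rceil$ consecutive points of $\{0,\dots,N\}$ that include $x$. At one of them $g\le C\|f\|t^{-1/4}$, because $\|g\|=\|f\|$. By (9), the same bound with a larger constant holds at $x$. For $x<0$, start from $g(0)$ and add the increments (9), whose bounds form a geometric series.

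(b) Put $\nu=p(D-1)/(D+1)$ and $m=\lfloor\nu T-4\sqrt T\rfloor$. For large $T_0$ we have $1\le m\le T$. Let $f$ be the indicator of $\{x\le-m\}$, scaled so that $\|f\|=1$. Then $f\le1/\mu_{-m}\le D^T$.

By (7), $P(x,x+1)+P(x+1,x)\le2pD/(1+D)\le1$. Hence each difference $Pg(x)-Pg(x+1)$ is a nonnegative combination of differences $g(y)-g(y+1)$. So $P$ preserves nonincreasing functions, and $P^Tf$ is nonincreasing.

Let $X_t$ be the chain with transition matrix $P$ and initial law $\mu_xf(x)$. Then $\mathbb P(X_T=x)=\mu_xP^Tf(x)$, and $\mathbb P(X_0=-m)\ge1-1/D$. Condition on $X_0=-m$, and let $\tau$ be the first visit to $1$. Up to time $\min(\tau,T)$ the chain agrees with a walk whose steps are independent, with mean $\nu$ and variance at most one. By Kolmogorov's inequality, with probability at least $8/9$ this walk stays within $3\sqrt T$ of $-m+\nu t$ for all $t\le T$. In that case
$$T-7\sqrt T/\nu\le\tau\le T .$$

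At every point the drift of $X$ is directed toward $1/2$. So the expectation of $(X_t-\frac12)^2$ increases by at most one per step. Given any value of $\tau$ in the above range, we therefore have $\mathbb E(X_T-\frac12)^2\le\frac14+7\sqrt T/\nu$. Apply Markov's inequality and remove the conditioning. For some $\ell\le CT^{1/4}$ this gives
$$\mathbb P(|X_T|\le\ell)\ge c_0:=\tfrac49(1-1/D).$$

By (a), the points $-\ell\le x\le0$ carry probability at most
$$C\sum_{-\ell\le x\le0}\big(D^xT^{-1/4}+T^{-1/2}\big)\le CT^{-1/4}.$$
For large $T_0$, the points $1\le x\le\ell$ therefore carry probability at least $c_0/2$. Since $\mu_x\le2$ and $P^Tf$ is nonincreasing, $P^Tf(1)\ge c_0/(4\ell)$. ∎

**Theorem 2.** *There are constants $\theta_0,c,C>0$ with the following property. For every $0<\theta\le\theta_0$ there are a weighted regular undirected network and a seeding $S^*$ with $\langle S^*\rangle\le C\Lambda(\theta)$ such that, whenever*

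* *the quality gap is at most $\theta$,*
* *$S_b=S^*$, and*
* *$\langle S_a\rangle\le c\Lambda(\theta)$,*

*every agent consumes only product $b$ at all times $t\ge C\theta^{-2}$.*

*Proof.* We use the network constructed above. By monotonicity we may assume that the gap equals $\theta$. Let $\eta>0$ be a small constant, to be chosen in Step 2, and put $T=\lfloor\log(\eta/\theta)/\log\gamma\rfloor$. Then $\eta/\gamma<\theta\gamma^T\le\eta$. We choose $\theta_0$ after $\eta$, small enough that $T_0\le T\le N/2$ and $T\ge\log(1/\theta)/(2\log\gamma)$.

*Step 1: the seeding reaches layers $0$ and $1$.* Take $f$ from Lemma 3(b). Let $0\le t\le T$ and $x\ge t-T$. Lemma 3(a), or the bound $f\le D^T$ when $t=0$, gives
$$\gamma^tP^tf(x)\le C\gamma^T(D/\gamma)^{T-t}\max(t,1)^{-1/4}\le C_2\gamma^TT^{-1/4}.\tag{10}$$
Here we used $D<\gamma$ and $T/\max(t,1)\le1+T-t$. For $t=0$ the bound holds for all $x$. The constant $C_2$ does not depend on $\eta$.

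Give each agent of layer $x$ the seeding
$$S^*(x)=\frac{\gamma^{-T}T^{1/4}}{2C_2}\,f(x).$$
By (10), $S^*\le1/2$. Moreover $\langle S^*\rangle=\gamma^{-T}T^{1/4}/(2C_2\Omega)\le C\Lambda(\theta)/\eta$.

Let $\tilde w(t)$ be the trajectory with $S_b=S^*$ and $S_a=0$. It is constant on layers. The solution of the same recursion without truncation is
$$\hat w(t)=\tfrac12+\theta-\theta\gamma^t+\gamma^tP^tS^* .$$
By (10), $\hat w_x(t)\le1$ in the region $t\le T$, $x\ge t-T$. Values in this region depend only on earlier values in the same region. Induction on $t$ therefore gives $\tilde w\ge\hat w$ there. With $\chi=c_1/(2C_2)\le1/2$, we obtain
$$\tilde w_x(T)\ge\tfrac12+\theta-\eta+\chi\qquad(x=0,1).\tag{11}$$
Comparison with the unseeded trajectory also gives $\tilde w(t)\ge\frac12+\theta-\theta\gamma^t$ for all $t$.

*Step 2: these two layers tip despite the counter-seeding.* By (2), $w(t)\ge\tilde w(t)-\gamma^tG^tS_a$. On layers $-1,0,1,2$ and for $T\le t\le N$, (8) and Lemma 3(a) give
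$$G^tS_a\le C\,\Omega\,\langle S_a\rangle\,T^{-1/4}\le\theta,$$
provided that the constant $c$ in the theorem is small enough. Hence agents in these four layers satisfy
$$w_i(T+j)-\tfrac12-\theta\ge-2\eta\gamma^j\qquad(0\le j\le N-T).\tag{12}$$

Now fix
$$J=\Big\lceil\frac4{(\gamma-1)\chi}\Big\rceil,\qquad\eta=\frac{\chi\gamma^{-J}}8 .$$
For small $\theta_0$ we have $T+J\le N$. Let $z_j$ be the minimum of $w_i(T+j)-\frac12-\theta$ over layers $0$ and $1$. By (11) and the bound on $G^TS_a$, we have $z_0\ge\chi-2\eta\ge\chi/2$.

Note that $\gamma P=I+(\gamma-1)B$. So in the matrix $\gamma G$, an agent of layer $0$ or $1$ gives total weight $1$ to its own layer. It gives at least $(\gamma-1)/2$ to the inner neighbor and at most $(\gamma-1)/2$ to the other adjacent layer. If $j<J$ and $z_j\ge\chi/2$, then (12) yields
$$z_{j+1}\ge\min\Big(\tfrac12-\theta,\ z_j+\frac{\gamma-1}2z_j-(\gamma-1)\eta\gamma^j\Big)\ge\min\Big(\tfrac12-\theta,\ z_j+\frac{(\gamma-1)\chi}8\Big).$$
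By induction, $z_J=\frac12-\theta$. That is, $w(T+J)=1$ on layers $0$ and $1$.

*Step 3: the remaining layers follow.* By monotonicity it suffices to follow the trajectory that starts from the indicator of layers $0$ and $1$. On vectors constant on layers,
$$F(w)=\big[w+(\gamma-1)(Bw-\tfrac12-\theta)\big].$$
If $w=1$ on the inner neighbor of $x$, then (7) gives $F(w)_x\ge\min(1,w_x+(\gamma-1)\theta)$. Thus layers $0$ and $1$ stay at $1$. Every other layer reaches $1$ at most $\lceil1/((\gamma-1)\theta)\rceil$ steps after its inner neighbor has settled there, and then stays. The whole process ends by time
$$T+J+N\Big\lceil\frac1{(\gamma-1)\theta}\Big\rceil\le C\theta^{-2}.\qquad\blacksquare$$

Theorems 1 and 2 together determine the worst-case rate of exchange.

**Corollary 1.** *Let the quality gap be $\theta\in(0,\theta_0]$ and let $S_a=0$. Consider all undirected networks and seedings for which $\limsup_t\langle w(t)\rangle\ge1/2$. The infimum of $\langle S_b\rangle$ over them lies between $c\Lambda(\theta)$ and $C\Lambda(\theta)$.*

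## IV. Equilibrium Budget Allocation

We now return to the game of [1]. A unit of seeding costs $c_s$ and a unit of quality costs $c_q$. A firm with budget $K$ that chooses the seeding $S$ spends the fraction
$$\sigma=\frac{c_s\sum_iS_i}K$$
on seeding and obtains quality $(1-\sigma)K/c_q$. As in [1], qualities must be at least a small positive floor, which we take to be at most $K/(2c_q)$. The firms move simultaneously. Their payoffs are those of [1], normalized to sum to one:
$$u_b=(1-\delta)\sum_{t\ge0}\delta^t\,\frac1n\sum_iw_i(t),\qquad u_a=1-u_b .$$
The action sets are compact and the payoffs are continuous, so a mixed equilibrium exists [20].

Put
$$\kappa=\frac{K_b}{c_sn},\qquad\text{and, for }\kappa<1,\qquad\kappa_*=\frac\kappa{(\log(1/\kappa))^{1/4}} .$$
Thus $\kappa$ is the seeding per agent that the whole budget of firm $b$ would buy.

Suppose that the network is undirected with degree ratio at most $R$. Then $1/(Rn)\le\pi_i\le R/n$. If the quality gap is at least $\vartheta\in(0,1/2]$, Theorem 1 gives
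$$u_b\le C\Big(\frac{R^2\kappa\sigma_b}{\Lambda(\vartheta)}+(1-\delta)\log\frac1\vartheta\Big).\tag{13}$$
The second term accounts for the periods before time $T$.

**Theorem 3.** *Let the budgets be equal, and let $R\ge1$. There are constants $\kappa_0,c,C>0$, depending only on $\alpha$, $\beta$ and $R$, such that the following hold for $0<\kappa\le\kappa_0$.*

*(i) Suppose that the network is undirected with degree ratio at most $R$, and that $1-\delta\le c/\log(1/\kappa)$. In every equilibrium, each firm has $\sigma\le C\kappa_*$ with probability one.*

*(ii) There is a weighted regular undirected network with the following property. If $1-\delta\le c\kappa_*^2$, then in every equilibrium each firm has $\sigma\ge c\kappa_*$ with probability at least $1/3$.*

*Proof.* Write $u(S,S')$ for the payoff of action $S$ against $S'$, and extend $u$ to mixed strategies. The game is symmetric, so $u(S,S')+u(S',S)=1$ and its value is $1/2$. Every equilibrium strategy $Q$ thus satisfies $u(Q,S)\ge1/2\ge u(S,Q)$ for all $S$. Since $u(Q,Q)=1/2$, equality holds for $Q$-almost every $S$.

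(i) Assign to each action the number $\xi=\sqrt{\sigma/\kappa_*}$. We claim that, for a suitable constant $h\ge1$,
$$\xi_b\ge\xi_a+h\quad\Longrightarrow\quad u_b\le\tfrac14.\tag{14}$$
Indeed, under this hypothesis the quality gap is
$$A\,\frac{\sigma_b-\sigma_a}{2-\sigma_a-\sigma_b}\ge\frac{\kappa_*(\xi_b^2-\xi_a^2)}4\ge\frac{\kappa_*h\xi_b}4=\frac{h\sqrt{\kappa_*\sigma_b}}4=:\vartheta .$$
For $\kappa$ small in terms of $h$, we have $\kappa^2\le\vartheta\le\kappa^{1/3}$. Hence $\Lambda(\vartheta)\ge h^2\kappa\sigma_b/22$, and (13) gives
$$u_b\le C\big(22R^2/h^2+2(1-\delta)\log(1/\kappa)\big).$$
Taking $h$ large and $c$ small proves (14).

Let $Q$ be an equilibrium strategy, and let $\Phi(x)=Q(\xi\le x)$. Playing $Q$ against the action with no seeding gives $\frac12\le\Phi(h)+\frac14(1-\Phi(h))$. So $\Phi(h)\ge1/3$.

Suppose that $\Phi(4h)<1$, and let $x\in\{2h,3h,4h\}$. Let $Q_-$ and $Q_+$ be $Q$ conditioned on $\xi\le x$ and on $\xi>x$. We have $u(Q_-,Q)=1/2$ and $u(Q_-,Q_-)=1/2$. It follows that $u(Q_-,Q_+)=1/2$. By (14),
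$$\frac12=u(Q_+,Q_-)\le1-\frac34\cdot\frac{\Phi(x-h)}{\Phi(x)} .$$
Thus $\Phi(x)\ge\frac32\Phi(x-h)$ for all three values of $x$. This gives $\Phi(4h)\ge9/8$, a contradiction. Hence $\sigma\le16h^2\kappa_*$ almost surely.

(ii) Let $c'$ and $C'\ge1$ be the constants of Theorem 2. Put $\eta=1/(2AC')$ and $\theta=\eta\kappa_*$, and take the network and the seeding $S^*$ of that theorem. For small $\kappa$,
$$\eta^2\kappa_*\le\Lambda(\theta)/\kappa\le2\eta^2\kappa_* .$$
So $S^*$ costs a fraction $\sigma^*\le2C'\eta^2\kappa_*\le1/2$ of the budget, and it is feasible. If firm $b$ plays $S^*$, the quality gap is at most $A\sigma^*\le\theta$, whatever firm $a$ does.

If in addition $\sigma_a\le c'\eta^2\kappa_*$, then $\langle S_a\rangle\le c'\Lambda(\theta)$. Theorem 2 gives $u_b\ge1-(1-\delta)\lceil C'\theta^{-2}\rceil$, which is at least $3/4$ when $c$ is small. An equilibrium strategy $Q$ satisfies $u(S^*,Q)\le1/2$. It therefore gives probability at most $2/3$ to the event $\sigma\le c'\eta^2\kappa_*$. ∎

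### A. Effect of Unequal Budgets

The next proposition shows that a richer firm can protect itself without knowing the network.

**Proposition 1.** *Let the network be undirected with degree ratio at most $R$, and let $K_a=(1+\Delta)K_b$ with $0<\Delta\le1$. By spending its whole budget on quality, firm $a$ guarantees*
$$u_b\le C\Big(\frac{R^2\kappa}{\Delta(\log(6/\Delta))^{1/4}}+(1-\delta)\log\frac6\Delta\Big).$$
*The same bound therefore holds in every equilibrium.*

*Proof.* The quality gap is $A(\Delta+\sigma_b)/(2+\Delta-\sigma_b)$. This is at least $\vartheta=(\Delta+\sigma_b)/6\le1/3$. We have $\sigma_b\le6\vartheta$ and $\vartheta\ge\Delta/6$, and the function $x(\log(1/x))^{1/4}$ is increasing on $(0,1/3]$. Hence
$$\frac{\sigma_b}{\Lambda(\vartheta)}\le\frac{36}{\Delta(\log(6/\Delta))^{1/4}},$$
and (13) applies. ∎

For fixed $R$ and $\delta$ close enough to one, a relative budget advantage much larger than $\kappa_*$ thus wins almost the whole market.

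### B. Effect of Directed Influence

In the linear regime of [1], the network affects the payoffs only through a centrality vector, and this vector is the same for all balanced networks of a given size. Under strong network effects, balanced networks can behave very differently from one another. Regular undirected networks obey Theorem 1 and Theorem 3(i), but balanced directed networks need not.

**Proposition 2.** *(i) For every $0<\theta<1/2$ and $\varepsilon>0$, there are a balanced directed network and a seeding $S^*$ with average at most $\varepsilon$ that have the following property. If the quality gap is at most $\theta$, $S_b=S^*$, and*
$$\sum_iS_{a,i}\le\tfrac12\big(\tfrac12-\theta\big)\sum_iS^*_i,$$
*then all agents consume only $b$ after a time that does not depend on $S_a$.*

*(ii) For equal budgets and every $0<\kappa\le1$, there is a balanced directed network with the following property. For $\delta$ close enough to one, in every equilibrium each firm has $\sigma\ge1/(64A)$ with probability at least $1/3$.*

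*Proof.* (i) We may assume that the gap equals $\theta$. Put $\zeta=\frac12-\theta$, and choose an integer $L$ with $\gamma/L\le(\gamma-1)\zeta/4$. Then $L\ge8$. For $N\ge2$, divide $n=2L^N$ agents into layers $0,\dots,N$ of sizes
$$n_0=n(1-1/L)^N,\qquad n_x=\frac nL(1-1/L)^{N-x}\quad(1\le x\le N).$$
Call layer $\max(x-1,0)$ the *source* of layer $x$. Each agent spreads weight $1-1/L$ evenly over the source of its layer, and weight $1/L$ evenly over layer $N$, always omitting itself.

Layer $0$ receives total weight $(1-1/L)(n_0+n_1)=n_0$. A layer $0<x<N$ receives $(1-1/L)n_{x+1}=n_x$, and layer $N$ receives $n/L=n_N$. By symmetry within layers, the network is balanced.

Let $S^*$ equal $1/2$ on layer $0$ and zero elsewhere. Its average is $(1-1/L)^N/2$, which is at most $\varepsilon$ for large $N$. Suppose that an agent sees an average consumption $m\ge1-\zeta/2$ in its source. By (1), its next consumption is at least
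$$\min\big(1,\ m+(\gamma-1)(m-\tfrac12-\theta)-\gamma/L\big)\ge\min\big(1,\ m+(\gamma-1)\zeta/4\big).$$
Initially each agent of layer $0$ sees an average of at least $1-\zeta n_0/(4(n_0-1))\ge1-\zeta/2$. So layer $0$ reaches $1$ in a bounded number of steps and stays there. The other layers then follow, one per step.

(ii) Take $\theta=1/4$ in (i). The seeding $S^*$ costs the fraction $\sigma^*=(1-1/L)^N/(2\kappa)$ of the budget. Choose the least $N\ge2$ for which $\sigma^*\le1/(4A)$. Then $\sigma^*\ge1/(8A)$.

When firm $b$ plays $S^*$, the quality gap is at most $A\sigma^*\le1/4$. By (i), for $\delta$ close to one this action earns at least $3/4$ against every action with $\sigma\le\sigma^*/8$. As in the proof of Theorem 3(ii), an equilibrium strategy gives these actions probability at most $2/3$. ∎

## V. Conclusion

We studied the tradeoff between quality and seeding in the model of [1] when network effects are strong enough to cause lock-in. For initially indifferent consumers and a small quality gap $\theta$, an undirected network can reduce the degree-weighted seeding needed by the inferior product from order $\theta$ to order $\theta^2(\log(1/\theta))^{1/4}$, and no further.

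As a consequence, sufficiently patient firms with equal and small per-agent budgets spend almost everything on quality on every undirected network with bounded degree ratio. We found the exact worst-case order of the part that goes to seeding. These conclusions depend on influence being mutual, and they fail on balanced directed networks.

Our constants are not optimized, and the extremal networks are weighted and tailored to $\theta$. The corresponding rate for unweighted graphs of bounded degree remains open.
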